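# The Limits of Feature Selection for Data Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Data fairness measures the disparity of the population regression of an outcome on a set of features, and it has been proposed as a guide to choosing those features. We determine how much its values on different feature sets constrain one another. Suppose the outcome and the group are binary, each with prevalence one half. Then a set function is the probabilistic parity gap of some distribution if and only if it vanishes on the empty set and has variation at most one along every chain of feature sets. For other prevalences we give the best variation constant. With outcome rate one half and group share $p\to0$, a gap of fixed size $\epsilon<1/2$ can change sign
$$\frac{\log(1/p)}{\log\{(1+2\epsilon)/(1-2\epsilon)\}}+O(1)$$
times as features are added, and no more. For thresholded decisions under a margin condition with exponent $\kappa$, the count has order $\epsilon^{-1-1/\kappa}\log(1/p)$ for small $\epsilon$. We also characterize conditional mutual information when the outcome is a fair coin independent of the group, and parity for independent features with balanced marginals, the latter up to a constant factor.

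## 1 Introduction

An institution that predicts an outcome must first decide what to record. That decision fixes the best available score, and with it the disparity that well-trained models will approach. Rudoler, Asemota and Hooker [14] call such properties of the population *data fairness* and develop confidence intervals for them. They also suggest using data fairness to add or remove features, and they show by simulation that the choice of features matters.

How far can this suggestion be taken? An auditor can evaluate only a few of the $2^d$ subsets of $d$ features and would like to draw conclusions about the rest. For prediction error there is one such rule: more features never hurt. Disparity has no such monotonicity. It could nonetheless obey other rules, and these would set the limit of what an audit of some feature sets says about the others. They concern population values, so more data or better estimators cannot move that limit.

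We find that the rule is a budget on total movement. Adding features can push the gap in either direction, but only so far in total. With balanced marginals this budget is the only restriction. For a small group the budget grows like the logarithm of the inverse group share.

We make four contributions.

- We give the best bound on the variation of the probabilistic parity gap along nested feature sets, for every outcome rate and group share. When both are one half, we show that this bound describes the attainable gaps exactly.
- For outcome rate one half, we determine which assignments of signs to feature sets can occur with a given gap size. For a fixed gap size below one half, the answer is exact up to a bounded number of reversals as the group share tends to zero.
- Under the margin condition used in [14], we find the order of the corresponding limit for small thresholded gaps.
- We describe the attainable values of conditional mutual information (CMI) for a fair outcome independent of the group. With balanced marginals, we also show that independence among the features imposes exponentially stronger restrictions on parity.

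Section 2 states these results, Section 3 applies them to feature selection, and Section 4 discusses their scope. All proofs are in the appendices.

**Related Work.** The closest precedent concerns accuracy. Cover and Van Campenhout [5] show that the Bayes errors of feature subsets can be ordered in any way compatible with inclusion, and Van Campenhout [16] treats their numerical values. Our balanced characterization is a signed counterpart of these results. Pearl [13] shows that an association can reverse each time a covariate is added. That construction is qualitative, whereas we ask how many reversals of a given size are possible.

Within algorithmic fairness, Kleinberg and Mullainathan [11] and Garg, Kim and Reingold [8] study the effects of refining the information behind a predictor. Elzayn and Goldin [7] relate a total measure of unfairness to mean squared error and follow it empirically as features are added. To our knowledge, the attainable gaps across feature sets and the sharp reversal counts have not been determined before.

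Our tools are classical. We use secret sharing for general access structures [10], the decomposition of a set function of bounded variation into monotone parts [2], and Krivine's sine transformation [12]. Proposition 1 follows Burkholder's method [4]. It is a dual form of a bound for transforms of bounded martingales, close to those in [3, 4], and we claim no priority for it as a martingale inequality. Proposition 3 is related to Dubins's upcrossing inequality [6]. That inequality counts the crossings of one path. We must count the crossings of a group average, to which different people can contribute at different times.

## 2 Data Fairness Across Feature Sets

### 2.1 Setup

An observation is $O=(X,G,Y)$, with features $X=(X_1,\dots,X_d)$, a binary group $G$ and a binary outcome $Y$. Write $p=\mathbb P(G=1)$ and $q=\mathbb P(Y=1)$, both in $(0,1)$. For $S\subseteq[d]=\{1,\dots,d\}$, let
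$$D_S=\mathbb P(Y=1\mid X_S),\qquad \pi_S=\mathbb P(G=1\mid X_S).$$
The estimands of [14], computed from the features in $S$, are
$$\begin{aligned}
\Psi_{\rm pDP}(S)&=\mathbb E[D_S\mid G=1]-\mathbb E[D_S\mid G=0],\\
\Psi_{\rm DP}(S)&=\mathbb P(D_S\ge\tfrac12\mid G=1)-\mathbb P(D_S\ge\tfrac12\mid G=0),\\
\Psi_{\rm CMI}(S)&=I(Y;G\mid X_S).
\end{aligned}$$
Since $\mathbb E D_S=q$, we have
$$\Psi_{\rm pDP}(S)=\frac{\mathbb E[D_S\mid G=1]-q}{1-p}=\frac{\mathbb E[D_S\pi_S]-pq}{p(1-p)}.\tag{1}$$

**Profiles.** Fix a family $\mathcal S$ of candidate feature sets that contains $\emptyset$ and $[d]$. A *profile* is a function $v:\mathcal S\to\mathbb R$ with $v(\emptyset)=0$. It is *attainable* for a metric $\Psi$ if some law of $O$ has $\Psi(S)=v(S)$ for all $S\in\mathcal S$.

A *chain* is a sequence $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_N$ in $\mathcal S$. The variation and upward variation of $v$ are
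$$V(v)=\max\sum_{t=1}^N|v(S_t)-v(S_{t-1})|,\qquad V^+(v)=\max\sum_{t=1}^N\{v(S_t)-v(S_{t-1})\}_+,$$
where both maxima are over chains.

**Verdicts.** A *verdict pattern* $\sigma$ assigns a sign to each nonempty set in $\mathcal S$, indicating which group is favored. A law *realizes $\sigma$ at level $\epsilon>0$* if $\sigma(S)\Psi(S)\ge\epsilon$ for all these sets. Let $K(\sigma)$ be the largest number of nested nonempty sets on which $\sigma$ alternates. Adding features can then reverse the verdict $K(\sigma)-1$ times. Always $K(\sigma)\le d$.

### 2.2 Demographic Parity

For $x,y\in[0,1]$, let $a\le b$ be the numbers $\min(x,1-x)$ and $\min(y,1-y)$ in increasing order. Define
$$B(x,y)=a(1-b)+\frac a2\log\frac ba,$$
with $B=0$ when $a=0$.

**Proposition 1 (variation bound).** *Every law satisfies*
$$V(\Psi_{\rm pDP})\le\frac{B(q,p)}{p(1-p)}.$$
*For every $p,q\in(0,1)$, the right side is the supremum of the left over all laws with these marginals, all $d$ and all $\mathcal S$.*

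For $p\le q\le1/2$, the bound is $\{1-q+\frac12\log(q/p)\}/(1-p)$. The next result asks whether any other restriction holds.

**Proposition 2 (attainable profiles).** *Let $q=1/2$.*

*(a) If $p=1/2$, a profile $v$ is attainable for $\Psi_{\rm pDP}$ if and only if $V(v)\le1$.*

*(b) If $p\le1/2$, every attainable profile satisfies*
$$V(v)\le\frac{\log\{e/(2p)\}}{2(1-p)}.$$
*Conversely, $v$ is attainable if $\|v\|_\infty<1/2$ and*
$$V(v)\le(1-2\|v\|_\infty)\frac{\log(1/p)}{2(1-p)}.$$

Part (a) lists every relation among the gaps of different feature sets in the balanced case. In particular, $\sigma$ can be realized at level $\epsilon$ exactly when $(2K(\sigma)-1)\epsilon\le1$. Necessity follows from an alternating chain, and sufficiency from taking $v=\epsilon\sigma$. In part (b), the ratio of the two bounds tends to one as $p$ and $\|v\|_\infty$ tend to zero.

### 2.3 Reversals

For a small group, large swings cost more than their variation suggests. The right measure of a swing is its size in log-odds.

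**Proposition 3 (reversals).** *Let $q=1/2$, $p\le1/2$ and $\eta=(1-p)\epsilon\in(0,1/2)$. Put*
$$\ell=\log\frac{1+2\eta}{1-2\eta}.$$

*(a) If some law realizes $\sigma$ at level $\epsilon$ for $\Psi_{\rm pDP}$, then*
$$\Big(K(\sigma)-\frac12\Big)\ell\le\log\frac e{2p}+\frac3{1-4\eta^2}.$$

*(b) If $K(\sigma)\ell\le\log(1/p)$, some law realizes $\sigma$ at level $\epsilon$ and has $Y\perp G\mid X$. If $K(\sigma)\ell\le\log(\Delta/p)$ for some $\Delta\in(0,1]$, that law can also have $\mathbb E(Y-D_S)^2\le\Delta/4$ for every nonempty $S\in\mathcal S$.*

Fix $\epsilon<1/2$ and let $p\to0$. The largest possible number of reversals is then
$$\frac{\log(1/p)}{\log\{(1+2\epsilon)/(1-2\epsilon)\}}+O(1).$$
Up to the $O(1)$ term, this count alone decides whether a pattern can occur, however complicated the pattern is otherwise.

### 2.4 Independent Features

The simulations in [14] draw the features independently. This turns out to be a strong restriction. When $\mathcal S$ contains all subsets, define the Möbius coefficients of a profile and their norm by
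$$\mu_v(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}v(S),\qquad\|v\|_{\rm M}=\sum_T|\mu_v(T)|.$$

**Proposition 4 (independent features).** *Let $p=q=1/2$, let $\mathcal S$ contain all subsets, and put $c_0=\frac2\pi\log(1+\sqrt2)\approx0.561$. If the features are independent, then $\|\Psi_{\rm pDP}\|_{\rm M}\le1$. Conversely, every profile with $\|v\|_{\rm M}\le c_0$ is attainable with independent features.*

*The supremum of the levels at which every verdict pattern can be realized with independent features therefore lies between $c_0/(3^d-2^d)$ and $1/(3^d-2^d)$.*

With dependent features the corresponding level is exactly $1/(2d-1)$, by Proposition 2(a). Simulations with independent features can therefore miss much of the behavior that is possible in general.

### 2.5 Conditional Mutual Information

CMI is the criterion used to compare feature sets in [14]. It also has a budget, which is the entropy $H(G)$ of the group label.

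**Proposition 5 (attainable CMI).** *Fix any $p\in(0,1)$, and consider laws under which $Y$ is a fair coin independent of $G$. A profile $v$ is attainable for $\Psi_{\rm CMI}$ if and only if $v\ge0$ and $V^+(v)\le H(G)$.*

Consequently, any collection of feature sets containing $\emptyset$ can be exactly the collection on which $Y\perp G\mid X_S$, with CMI equal to $H(G)/\lceil d/2\rceil$ on every other set. Indeed, such a profile rises at most $\lceil d/2\rceil$ times along a chain.

### 2.6 Thresholded Decisions

Thresholded gaps have no budget in general. For $p\le1/2$, every verdict pattern on any number of features can be realized at level $1/8$ (Appendix F).

A budget reappears under the margin condition that [14] adapts from Audibert and Tsybakov [1]. We impose it on every nonempty $S\in\mathcal S$:
$$\mathbb P\big(|D_S-\tfrac12|\le h\mid G=g\big)\le Ch^\kappa,\qquad0<h\le h_0,\quad g\in\{0,1\}.\tag{2}$$

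**Proposition 6 (thresholded reversals).** *Fix $C,\kappa>0$ and $h_0\in(0,1/2)$. There are positive constants $c_1,c_2,\epsilon_0$, depending only on these three, such that the following hold for every $p\le1/2$.*

*(a) Under (2), every chain satisfies*
$$\sum_{t=2}^N|\Psi_{\rm DP}(S_t)-\Psi_{\rm DP}(S_{t-1})|^{1+1/\kappa}\le c_1\log(1/p).$$
*Hence a pattern realized at level $\epsilon$ has $K(\sigma)\le1+c_1\epsilon^{-1-1/\kappa}\log(1/p)$.*

*(b) If $\epsilon\le\epsilon_0$ and $K(\sigma)\le c_2\epsilon^{-1-1/\kappa}\log(1/p)$, some law satisfying (2) realizes $\sigma$ at level $\epsilon$ for $\Psi_{\rm DP}$. Under this law, $Y$ is a fair coin independent of $G$.*

Thresholding thus raises the possible number of small reversals by a factor of order $\epsilon^{-1/\kappa}$. The extra reversals occur even when the groups have equal base rates.

## 3 Selecting a Feature Set

We draw three consequences for the probabilistic parity gap, taking $q=1/2$ throughout.

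**How many reversals?** Table 1 evaluates our bounds for a gap of five percentage points. Consider a group that makes up one percent of the population, and 23 candidate features. Any assignment of a favored group to the roughly eight million nonempty feature sets can occur with gaps of this size.

| Group share $p$ | Every pattern occurs if $K(\sigma)$ is at most | No pattern occurs if $K(\sigma)$ exceeds |
|---|---|---|
| 0.5 | 10 | 10 |
| 0.1 | 12 | 14 |
| 0.01 | 23 | 25 |
| 0.001 | 34 | 36 |

*Table 1. Limits at level $\epsilon=0.05$. The first row uses Proposition 2(a). The other rows use Propositions 3(b) and 1.*

**Extrapolation and search.** Let $p=1/2$, and suppose some feature sets, including the full set, have been audited. Applying Proposition 2(a) to these sets and one further set gives the exact range of the further gap. For example, suppose every set except one nonempty proper subset has gap zero. The remaining gap can then be any number in $[-1/2,1/2]$.

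The same result rules out efficient search based on audit values. Choose a nonempty set $S^*$, and give it gap $0$ and every other nonempty set gap $1/3$. This profile has variation at most one, so it is attainable.

Suppose a procedure adaptively queries the exact gaps of $m$ sets and then names one set. Until it queries $S^*$, it always receives the same answers. For uniformly random $S^*$, it therefore finds the only fair nonempty set with probability at most $(m+1)/(2^d-1)$. This covers forward selection, backward elimination and any other search that uses only the gaps.

**Accurate models.** One might hope that accurate scores agree about fairness. Take $\Delta=\sqrt p$ in Proposition 3(b). As $p\to0$, half of the possible reversals then occur among feature sets whose Brier risks are all at most $\sqrt p/4$. These scores are calibrated and nearly perfect, and CMI is zero on the full feature set. Accuracy must be judged relative to the group share before it says anything about the sign of the gap.

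## 4 Discussion

Data fairness belongs to a population together with a feature set. We have described how much changing the feature set can change it. For balanced parity, and for CMI with a fair outcome independent of the group, the answer is an exact variation budget. For small groups and for thresholded decisions, the constructions match the upper bounds in the senses stated above. Any stronger guarantee for feature selection needs further assumptions on the population. Independence of the features is one such assumption.

**Limitations and Future Work.** Our constructions describe worst cases. When $\mathcal S$ contains all subsets, they use features with very many values, and we do not know the answer for binary features. For a single nested sequence, the examples behind Propositions 1–3 need at most five values per feature.

Most of the constructions have conditional probabilities equal to zero or one, whereas inference in [14] assumes positivity. Flipping $Y$ and $G$ independently with a small probability restores positivity. It changes the marginals and the probabilistic gaps by arbitrarily small amounts. Our upper bounds require no positivity.

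The search bound concerns procedures that see only the gaps, and a procedure that inspects the observations may do better. We also leave open the exact set of parity profiles for unbalanced marginals, the best constant in Proposition 4, and the corresponding questions for equal opportunity.

## A Two Constructions

The first lemma, a standard use of secret sharing, lets us attach a signal to each candidate set. Finite-valued signals can be coded in a cyclic group.

**Lemma A.1 (sharing).** *Let $Y$, $G$ and $(Z_T)_{\emptyset\ne T\in\mathcal S}$ be random variables, with each $Z_T$ in a finite cyclic group or in $\mathbb R/\mathbb Z$. There are features $X_1,\dots,X_d$ such that, for every $S$, the conditional law of $(Y,G)$ given $X_S$ equals its conditional law given $(Z_T)_{T\subseteq S}$. If the $Z_T$ are independent and uniform, the features are independent.*

*Proof.* Condition on $Y$, $G$ and all signals. Independently for each $T$, draw shares $(R_{T,j})_{j\in T}$ uniformly subject to $\sum_{j\in T}R_{T,j}=Z_T$. Put $X_j=(R_{T,j})_{T\ni j}$.

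If $T\subseteq S$, then $X_S$ determines $Z_T$. Otherwise $X_S$ contains a proper subset of the shares of $T$, and these are uniform whatever the value of $Z_T$. The conditional law of $X_S$ therefore depends only on $(Z_T)_{T\subseteq S}$, which proves the first claim. If the signals are independent and uniform, so are all the shares. ∎

For the nested family $\{[t]:0\le t\le d\}$, sharing is unnecessary and we can take $X_t=Z_{[t]}$.

The second construction keeps all of group 1 in one pool and steers the pool's score by removing members of group 0. For $x\in(0,1)$ and $x'\in[0,1]$, the cost of moving the score from $x$ to $x'$ is
$$\rho(x,x')=\log\max\Big\{\frac{x'}x,\frac{1-x'}{1-x}\Big\}.$$
This is the Funk distance on an interval. It is nonnegative and satisfies the triangle inequality.

**Lemma A.2 (pooling).** *Let $s:\mathcal S\to[0,1]$ have $s(\emptyset)=q$ and $0<s(S)<1$ for $S\ne[d]$. Suppose that, for some $\Delta\in(0,1]$, every chain satisfies*
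$$\sum_t\rho\big(s(S_{t-1}),s(S_t)\big)\le\log(\Delta/p).$$
*Then some law with marginals $p,q$ has $\Psi_{\rm pDP}=(s-q)/(1-p)$ on $\mathcal S$. This law has $Y\perp G\mid X$, and $\mathbb E(Y-D_S)^2\le\Delta/4$ for every nonempty $S\in\mathcal S$.*

*Proof.* Let $\Lambda(S)$ be the largest cost of a chain ending at $S$. Put $n(\emptyset)=1$ and $n(S)=\Delta e^{-\Lambda(S)}$ otherwise. Define $n_1=ns$ and $n_0=n(1-s)$.

For $S\subsetneq T$ we have $\Lambda(T)\ge\Lambda(S)+\rho(s(S),s(T))$. Hence $n_0$ and $n_1$ are both nonincreasing under inclusion. Let $\theta_1=s([d])$ and $\theta_0=1-\theta_1$. Since $n([d])\ge p$,
$$n_y(S)\ge n_y([d])\ge p\theta_y\qquad\text{for all }S\in\mathcal S\text{ and }y\in\{0,1\}.$$

Draw $Y\sim{\rm Bernoulli}(q)$. Given $Y=y$, draw $U$ uniformly on $[0,n_y(\emptyset)]$, so that $(Y,U)$ has density one. Set $G=\mathbf1\{U\le p\theta_Y\}$, which has mean $p$. Let $Z_T=Y$ if $U>n_Y(T)$, and let $Z_T$ be blank otherwise. Apply Lemma A.1.

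All signals visible to $S$ are blank exactly when $U\le n_Y(S)$. This event is the pool. It has probability $n(S)$ and contains all of group 1, and on it $D_S=s(S)$. Equation (1) gives the stated gap.

Outside the pool $Y$ is known, so the Brier risk is $n(S)s(S)\{1-s(S)\}$. This is at most $\Delta/4$ for nonempty $S$. Finally, in the pool for $[d]$, the outcome rate of group 1 is $\theta_1$, which equals the rate of the whole pool. Thus $Y\perp G\mid X$. ∎

## B Demographic Parity Proofs

Along a chain, let $\mathcal F_t$ be generated by $X_{S_t}$, and write $D_t=D_{S_t}$ and $\pi_t=\pi_{S_t}$. These are $[0,1]$-valued martingales starting from $q$ and $p$.

### B.1 Proof of Proposition 1

**Upper bound.** We first show that $B(x,y)+xy$ and $B(x,y)-xy$ are both concave on $[0,1]^2$.

The function $B$ is invariant under the symmetries of the square. These symmetries send $xy$ to $\pm xy$ plus an affine function. It therefore suffices to work on the triangle $0<y<x<1/2$ and to check the gluing along its sides. On this triangle,
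$$B_x=-y+\frac y{2x},\qquad B_y=\frac12-x+\frac12\log\frac xy.$$
We have $B_x=0$ on $x=1/2$ and $B_x=B_y$ on $x=y$. So $B$ is continuously differentiable on the open square. Moreover,
$$B_{xx}=-\frac y{2x^2},\qquad B_{yy}=-\frac1{2y},\qquad B_{xy}=\frac1{2x}-1\ge0.$$
Hence $|B_{xy}\pm1|\le1/(2x)=(B_{xx}B_{yy})^{1/2}$, and both Hessians are negative semidefinite.

A continuously differentiable function that is concave on each of the eight triangles is concave along every segment. Continuity extends concavity to the closed square.

Put $B_t=B(D_t,\pi_t)$. Jensen's inequality for the two concave functions gives
$$\big|\mathbb E[D_t\pi_t-D_{t-1}\pi_{t-1}\mid\mathcal F_{t-1}]\big|\le\mathbb E[B_{t-1}-B_t\mid\mathcal F_{t-1}].\tag{3}$$
Take expectations and sum over $t$. Since $B\ge0$, the variation of $\mathbb E[D_t\pi_t]$ is at most $B(q,p)$. Now apply (1).

**Sharpness.** Relabeling either binary variable, or exchanging $Y$ and $G$, preserves both $B(q,p)$ and the variation of ${\rm Cov}(D_S,\pi_S)$. We may therefore assume $p\le q\le1/2$.

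Take the nested family with $d=2m+2$. Let $s$ move from $q$ to $1/2$, make $m$ round trips between $1/2$ and $1/2+\delta$, and finish at $1$. Choose $\delta\ge0$ so that
$$m\log\frac{1+2\delta}{1-2\delta}=\log\frac qp.$$
The total cost is $\log\{1/(2q)\}+\log(q/p)+\log2=\log(1/p)$. By the triangle inequality, no subchain costs more, so Lemma A.2 applies with $\Delta=1$.

The variation of $s$ is $1-q+2m\delta$. As $m\to\infty$, this tends to $1-q+\frac12\log(q/p)=B(q,p)/p$. ∎

### B.2 Proof of Proposition 2

Both necessary conditions are instances of Proposition 1.

**Sufficiency in (a).** Let $L(S)$ be the largest variation of $v$ along a chain ending at $S$. For $S\subset T$ we have $L(T)\ge L(S)+|v(T)-v(S)|$. The functions
$$u=(L+v)/2,\qquad w=(L-v)/2$$
are therefore nondecreasing and vanish at $\emptyset$. Also $u([d])+w([d])=V(v)\le1$.

Draw a fair coin $G$ and an independent uniform $U$ on $(0,1)$. Set $Y=G$ if $U\le u([d])$, and $Y=1-G$ otherwise. Let $Z_T=(Y,G)$ if $U\le u(T)$ or $U>1-w(T)$, and let $Z_T$ be blank otherwise. Apply Lemma A.1.

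The set $S$ sees $Y=G$ with probability $u(S)$ and sees $Y\ne G$ with probability $w(S)$. The remaining event depends only on $U$, so on it $D_S=\pi_S=1/2$. Hence
$$\Psi_{\rm pDP}(S)=\mathbb E[(2D_S-1)(2\pi_S-1)]=u(S)-w(S)=v(S).$$

**Sufficiency in (b).** Take $s=1/2+(1-p)v$. Since $\rho(x,x')\le|x'-x|/\min(x,1-x)$, every chain has cost at most
$$\frac{(1-p)V(v)}{1/2-\|v\|_\infty}\le\log(1/p).$$
Apply Lemma A.2 with $\Delta=1$. ∎

## C Reversal Proof

For part (b) of Proposition 3, apply Lemma A.2 to $s=1/2+\eta\sigma$ on the nonempty sets. The first step of a chain costs $\log(1+2\eta)\le\ell$. Each of its at most $K(\sigma)-1$ sign changes costs $\ell$, and all other steps cost nothing. This proves (b).

For part (a), we work under $Q=\mathbb P(\,\cdot\mid G=1)$. Its density on $\mathcal F_t$ is $\pi_t/p$.

**Lemma C.1.** *If $\phi:[0,1]\to[0,\infty)$ is continuous and concave, then $\phi(D_t)/\pi_t$ is a $Q$-supermartingale.*

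*Proof.* Almost surely, $\pi_{t-1}=0$ implies $\pi_t=0$. For $A\in\mathcal F_{t-1}$, Jensen's inequality gives
$$\begin{aligned}
\mathbb E_Q\Big[\mathbf1_A\frac{\phi(D_t)}{\pi_t}\Big]
&\le\frac1p\mathbb E\big[\mathbf1_A\mathbf1\{\pi_{t-1}>0\}\phi(D_t)\big]\\
&\le\frac1p\mathbb E\big[\mathbf1_A\mathbf1\{\pi_{t-1}>0\}\phi(D_{t-1})\big]
=\mathbb E_Q\Big[\mathbf1_A\frac{\phi(D_{t-1})}{\pi_{t-1}}\Big].
\end{aligned}$$
∎

The plan is to approximate a multiple of the centered score by the log-ratio of two concave functions. The mean of that log-ratio is controlled by two supermartingales, up to a stopping time after which (3) leaves little room for movement.

**Two concave functions.** Put $k=4/(1-4\eta^2)$. Let $\lambda(x)=\log\{x/(1-x)\}$ for $|x-1/2|\le\eta$. Extend $\lambda$ to $[0,1]$ along its tangent lines at the two endpoints, both of which have slope $k$.

Then $0\le\lambda'\le k$, so $\lambda(x)$ lies between $0$ and $k(x-1/2)$. The difference $k(x-1/2)-\lambda(x)$ is nondecreasing, odd about $1/2$, and constant on each outer interval. Thus
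$$|k(x-\tfrac12)-\lambda(x)|\le k\eta-\ell.\tag{4}$$

Define
$$\phi_+(x)=\begin{cases}x,&x\le\frac12+\eta,\\(1-x)e^{\lambda(x)},&x\ge\frac12+\eta,\end{cases}\qquad\phi_-(x)=\phi_+(1-x).$$
The function $\phi_+$ is continuously differentiable. On its second piece,
$$\phi_+''(x)=ke^{\lambda(x)}\{k(1-x)-2\}\le0,$$
because $k(1/2-\eta)=2/(1+2\eta)\le2$. Both functions are therefore concave, and $\phi_+=e^\lambda\phi_-$. They are nonnegative and equal $1/2$ at $1/2$, so concavity gives $\phi_\pm(x)\ge\min(x,1-x)$.

**Stopping.** Take a chain on which $\sigma$ alternates over $K=K(\sigma)$ nonempty sets. Let $F(r)=\log r$ for $r\ge1$ and $F(r)=r-1$ for $0\le r\le1$. This function is increasing and concave, so Lemma C.1 shows that
$$M_t^\pm=F\big(\phi_\pm(D_t)/\pi_t\big)$$
are $Q$-supermartingales. Both start at $\log\{1/(2p)\}$ and are at least $-1$. Put $M_t=M_t^+-M_t^-$ and
$$\tau=\min\{t:\min(D_t,1-D_t)<\pi_t\},$$
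with $\tau=\infty$ if there is no such time. Since $p\le1/2$, we have $\tau\ge1$.

For $t<\tau$, both arguments of $F$ are at least one, so $M_t=\lambda(D_t)$. At every time, $M_t$ lies between $0$ and $\lambda(D_t)$, because $0\le rF'(r)\le1$. On $\{\tau\le K\}$, the variable $R=k(D_\tau-1/2)-M_\tau$ therefore satisfies $|R|\le k/2$.

Separating the cases $t<\tau$ and $t\ge\tau$ gives the identity
$$k(D_t-\tfrac12)=M_{t\wedge\tau}+R\mathbf1\{\tau\le t\}+k(D_t-D_{t\wedge\tau})+e_t,\tag{5}$$
where $e_t=\{k(D_t-1/2)-\lambda(D_t)\}\mathbf1\{t<\tau\}$. By (4), $|e_t|\le k\eta-\ell$.

Let $\alpha_t$ be the $Q$-expectation of the first three terms on the right of (5). Then $\alpha_0=0$. By (1), $\sigma(S_t)(\mathbb E_QD_t-1/2)\ge\eta$ for $t\ge1$. It follows that $\sigma(S_t)\alpha_t\ge\ell$, and so
$$\sum_{t=1}^K|\alpha_t-\alpha_{t-1}|\ge(2K-1)\ell.\tag{6}$$

**Bounding the variation.** We treat the three terms in turn.

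Each sequence $\mathbb E_QM^\pm_{t\wedge\tau}$ is nonincreasing and falls by at most $\log\{e/(2p)\}$. The first term thus contributes at most $2\log\{e/(2p)\}$. The second contributes at most $\mathbb E_Q[|R|\mathbf1\{\tau\le K\}]\le k/2$.

For the third term, the martingale property of $\pi_t$ gives
$$\mathbb E_Q[(D_t-D_{t-1})\mathbf1\{\tau<t\}]=\frac1p\mathbb E[(D_t\pi_t-D_{t-1}\pi_{t-1})\mathbf1\{\tau<t\}].$$
By (3), the absolute values of these increments sum to at most $p^{-1}\mathbb E[B_\tau\mathbf1\{\tau<K\}]$. In the notation defining $B$, we have $B\le a+(b-a)/2\le b$. At time $\tau$ we have $b\le\pi_\tau$. The sum is therefore at most $p^{-1}\mathbb E\pi_{\tau\wedge K}=1$, and the third term contributes at most $k$.

Combining these bounds with (6) gives
$$(2K-1)\ell\le2\log\frac e{2p}+\frac{3k}2,$$
which is part (a). ∎

## D Independent Features Proof

**Necessity.** Put $f=2D_{[d]}-1$ and $g=2\pi_{[d]}-1$. For independent features, the Hoeffding decomposition [9] writes $f=\sum_Tf_T$ and $g=\sum_Tg_T$. Components indexed by different sets are orthogonal, and $\mathbb E[f\mid X_S]=\sum_{T\subseteq S}f_T$, with the same formula for $g$. Hence
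$$\Psi_{\rm pDP}(S)=\sum_{T\subseteq S}\mathbb E[f_Tg_T].$$
The Möbius coefficients are thus $\mathbb E[f_Tg_T]$. By Cauchy–Schwarz, their absolute values sum to at most $\|f\|_2\|g\|_2\le1$.

**Sufficiency.** The norm $\|\cdot\|_{\rm M}$ is submultiplicative under pointwise products, since
$$\mathbf1\{T\subseteq S\}\mathbf1\{T'\subseteq S\}=\mathbf1\{T\cup T'\subseteq S\}.$$
For $\|v\|_{\rm M}\le c_0$, the profile $w=\sin(\pi v/2)$ therefore satisfies $\|w\|_{\rm M}\le\sinh(\pi c_0/2)=1$.

Let $\nu=\mu_w$ and $c=(1-\|w\|_{\rm M})^{1/2}$. Take independent standard normal variables $\xi_T$ for $T\ne\emptyset$, and two more, $\zeta$ and $\zeta'$. Define
$$A=\sum_T|\nu(T)|^{1/2}\xi_T+c\zeta,\qquad A'=\sum_T{\rm sgn}(\nu(T))\,|\nu(T)|^{1/2}\xi_T+c\zeta'.$$
Both are standard normal. Put $Y=\mathbf1\{A>0\}$ and $G=\mathbf1\{A'>0\}$. Apply Lemma A.1 to the probability transforms of the $\xi_T$. The resulting features are independent.

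Fix $S$, and obtain $A''$ from $A'$ by resampling every $\xi_T$ with $T\not\subseteq S$. Given $(\xi_T)_{T\subseteq S}$, the variables $A$ and $A''$ are independent. Their correlation is $\sum_{T\subseteq S}\nu(T)=w(S)$. Sheppard's formula [15] states that the signs of two standard jointly normal variables with correlation $r$ have expected product $\frac2\pi\arcsin r$. Therefore
$$\Psi_{\rm pDP}(S)=\mathbb E[{\rm sgn}(A)\,{\rm sgn}(A'')]=\frac2\pi\arcsin w(S)=v(S).$$
The last step uses $|v(S)|\le\|v\|_{\rm M}<1$.

**Verdict patterns.** For any $\sigma$, the profile $v=\epsilon\sigma$ has $|\mu_v(T)|\le\epsilon(2^{|T|}-1)$. Summing over $T$ gives $\|v\|_{\rm M}\le\epsilon(3^d-2^d)$.

Conversely, suppose $v$ realizes $\sigma(S)=(-1)^{|S|}$ at level $\epsilon$. All terms in $\mu_v(T)$ then have the same sign, so $\|v\|_{\rm M}\ge\epsilon(3^d-2^d)$. These two bounds give the last claim of Proposition 4. ∎

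## E Conditional Mutual Information Proof

By the chain rule,
$$\Psi_{\rm CMI}(S)=I(G;X_S,Y)-I(G;X_S).$$
Both terms are nondecreasing in $S$. The first starts at zero and is at most $H(G)$. Hence $V^+(\Psi_{\rm CMI})\le H(G)$.

Conversely, let $u(S)$ be the largest upward variation of $v$ along a chain ending at $S$, and put $w=u-v$. For $S\subset T$ we have $u(T)\ge u(S)+\{v(T)-v(S)\}_+$. Both $u$ and $w$ are therefore nondecreasing, and $0\le w\le u\le H(G)$.

Draw $Y$, $G$ and $U$ independently, with $U$ uniform on $(0,H(G))$. Define
$$Z_T=\begin{cases}(Y,G),&U\le w(T),\\ Y\oplus G,&w(T)<U\le u(T),\\ \text{blank},&U>u(T),\end{cases}$$
where $\oplus$ is addition modulo two. Apply Lemma A.1.

The set $S$ sees the form of each of its signals, which depends only on $U$. Beyond that, it learns only what $Z_S$ reveals. If $Z_S$ is blank or reveals both variables, the conditional mutual information is zero.

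In the middle case, $Y\oplus G$ is independent of $G$, while $Y$ and $Y\oplus G$ together determine $G$. The conditional mutual information is then $H(G)$. This case has probability $v(S)/H(G)$, so $\Psi_{\rm CMI}(S)=v(S)$. ∎

## F Thresholded Metrics: Bound and Construction

### F.1 Proof of Proposition 6(a)

Fix a group $g$, whose share is at least $p$. In this subsection $Q=\mathbb P(\,\cdot\mid G=g)$ and $\pi_t=\mathbb P(G=g\mid\mathcal F_t)$. By Lemma C.1 and Jensen's inequality,
$$\log\frac{1/2+D_t}{\pi_t}\qquad\text{and}\qquad\log\frac{3/2-D_t}{\pi_t}$$
are $Q$-supermartingales. Their minimum is $L_t=\log\{(1-|D_t-1/2|)/\pi_t\}$. It satisfies $L_t\ge-\log2$ and
$$\mathbb E_QL_t\le\log\mathbb E_Q(1/\pi_t)\le\log(1/p).$$

Let $L_t^*$ be the first of the two logarithms if $D_{t-1}<1/2$, and the second otherwise. The choice is the one that attained the minimum at time $t-1$, so $\mathbb E_QL_t^*\le\mathbb E_QL_{t-1}$.

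Let $A_t$ be the event that the decision $\mathbf1\{D_t\ge1/2\}$ differs from the preceding one. Then
$$L_t^*-L_t=\mathbf1_{A_t}\log\frac{1+|D_t-1/2|}{1-|D_t-1/2|}\ge2|D_t-\tfrac12|\mathbf1_{A_t}.$$
Summing over $t$ gives
$$\sum_{t\ge2}\mathbb E_Q\big[|D_t-\tfrac12|\mathbf1_{A_t}\big]\le\frac12\log\frac2p\le\log\frac1p.\tag{7}$$

Write $f_t=Q(A_t)$. When $f_t>0$, put $h=\min\{h_0,(f_t/(2C))^{1/\kappa}\}$. By (2), the event $A_t\cap\{|D_t-1/2|>h\}$ has $Q$-probability at least $f_t/2$. The $t$-th term of (7) is thus at least
$$\frac{hf_t}2\ge\frac12\min\{h_0,(2C)^{-1/\kappa}\}\,f_t^{1+1/\kappa}.$$
The change in $\Psi_{\rm DP}$ at time $t$ is at most the sum of the two groups' values of $f_t$. Applying (7) to both groups proves (a). ∎

### F.2 Proof of Proposition 6(b)

The margin condition allows only a few people near the threshold at once. We therefore divide part of the population into batches and let the batches take turns. We first build one long alternating sequence, and then transfer it to $\mathcal S$.

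**Parameters.** Put
$$\zeta=\tfrac12-h_0,\qquad\gamma=8\epsilon,\qquad\delta=(\gamma/C)^{1/\kappa},\qquad r=\frac{1-2\delta}{1+2\delta},$$
$$J=\lfloor\zeta/\gamma\rfloor,\qquad I=\Big\lfloor\frac{\log\{3/(4p)\}}{\log(1/r)}\Big\rfloor.$$
Choose $\epsilon_0$ so that $J\ge2$ and $\delta\le1/20$. Then $\log(1/r)\le5\delta<\log(3/2)$, so $I\ge1$. Also $\log\{3/(4p)\}\ge\frac12\log(1/p)$ for $p\le1/2$. For a suitable $c_2$, it follows that
$$IJ-1\ge c_2\,\epsilon^{-1-1/\kappa}\log(1/p).$$

**Population.** Draw independently a fair coin $Y$, a uniform $U$ on $(0,1)$, and a batch label $\beta\in\{0,\dots,J\}$ with $\mathbb P(\beta=j)=\gamma$ for each $j\ge1$. Set $G=\mathbf1\{U\le p\}$. Let $Y'=Y$ when $\beta=0$, and let $Y'$ be an independent fair coin otherwise.

Write a time $t\le IJ$ as $t=(j-1)I+i$, with $1\le i\le I$. Call $y=1$ favored at odd times and $y=0$ favored at even times. Put
$$n_y(t)=\begin{cases}\frac34r^{i-1},&y\text{ favored},\\ \frac34r^i,&\text{otherwise}.\end{cases}$$
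For fixed $j$, each $n_y$ is nonincreasing in $i$. By the choice of $I$, it lies in $[p,3/4]$.

The signal $W_t$ shows $Y'$ and one of three statuses:

- *Waiting*, if $\beta=0$ or $\beta>j$.
- *Pooled*, if $\beta=j$ and $U\le n_Y(t)$.
- *Revealed*, together with the value of $Y$, in all other cases.

Let $D_t=\mathbb P(Y=1\mid W_1,\dots,W_t)$. For waiting and pooled people, the current signal determines all earlier signals.

**Scores and margin.** Revealed people have $D_t=Y$. Pooled people have $D_t=n_1(t)/\{n_0(t)+n_1(t)\}$, which is $1/2+\delta$ at odd times and $1/2-\delta$ at even times.

Among waiting people, the proportion with $\beta\ne0$ is $(J-j)\gamma/(1-j\gamma)\le J\gamma\le\zeta$. Their decision is therefore $Y'$, and
$$|D_t-\tfrac12|\ge(1-\zeta)/2>h_0.$$

Only pooled people can be within $h_0$ of the threshold. They are at distance $\delta$, and they make up at most a fraction $\gamma=C\delta^\kappa$ of either group. Condition (2) follows.

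**Gaps.** Outside batch $j$, the decision is a function of $(\beta,Y,Y')$. This vector is independent of $G$, so these people contribute nothing to the gap.

Inside batch $j$, every member of group 1 is pooled. At an odd time they are all accepted. A member of group 0 is rejected whenever $Y=0$ and $U>3/4$, an event with conditional probability at least $1/8$. The gap is therefore at least $\gamma/8=\epsilon$. At even times it is at most $-\epsilon$, by symmetry.

**Transfer to $\mathcal S$.** For nonempty $T\in\mathcal S$, consider the chains ending at $T$. Let $t(T)$ be one plus the largest number of sign changes in the sequence $(+1,\sigma(S_1),\dots,\sigma(S_N))$ over these chains.

The function $t$ is nondecreasing under inclusion, and $t(T)$ is odd exactly when $\sigma(T)=+1$. Also $t(T)\le K(\sigma)+1\le IJ$. Apply Lemma A.1 with $Z_T=(W_1,\dots,W_{t(T)})$. Then $D_S=D_{t(S)}$ for every nonempty $S\in\mathcal S$, which proves (b). ∎

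If (2) is not required, use a single batch containing everyone, so that $J=\gamma=1$. Taking $\delta$ small makes $I$ as large as we please. The same calculation then realizes every verdict pattern at level $1/8$, as claimed in Section 2.6.
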